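# Inference on Pseudo-True Sets from a First-Stage Error Bound, without Constraint Qualifications or Margin Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens Kaido and Molinari's uniform coverage theorem for the pseudo-true set of a possibly misspecified model with set-valued predictions. It uses an independent first-stage estimator of the conditional outcome distribution with a known, vanishing error bound. Suppose that outcomes are finite, probabilities are bounded away from zero, and the model is differentiable, possibly from one side, with a uniformly square integrable envelope. Then: (i) the profiled likelihood has a closed-form score without any constraint qualification; (ii) a modified Rao test is uniformly valid at any sup-norm first-stage rate, without margin, equicontinuity, or covariance conditions; (iii) at interior points, with bounded derivatives, a margin condition, and an $o(n^{-1/4})$ rate, the test has exact asymptotic size whenever the score covariance is nonzero. For Lipschitz models with compact parameter and outcome spaces, (iv) a likelihood ratio set covers the entire pseudo-true set in finite samples when the error bound holds, and allows for continuous outcomes. In an entry game, (v) its worst-case rate over Hölder classes is optimal up to logarithms.

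**Keywords:** Misspecification, Partial Identification, Rao's score statistic, Uniform inference.

## 1. Introduction

Many structural models predict a set of outcomes and say nothing about how one of them is selected. If such a model is misspecified, its identified set may be empty. Kaido and Molinari (2024, henceforth KM) respond by extending White (1982). Their target is the pseudo-true set $\Theta^*$ of parameters whose predicted distributions come closest to the data in Kullback-Leibler (KL) divergence. Their main result, Theorem 3.4, states that an inverted Rao test covers each element of $\Theta^*$ with asymptotic probability at least $1-\alpha$, uniformly over a class of data generating processes (DGPs).

That theorem concerns finitely many outcomes and interior pseudo-true values, and it rests on three further groups of conditions. The first is a constraint qualification: the support of the predicted set cannot change with the parameter, and binding inequalities must be irredundant. KM outline a subdifferential procedure that avoids it, and leave the distribution theory open. The second group comprises a quadratic expansion of the expected score, stochastic equicontinuity, and consistent covariance estimation. For the entry game with continuous covariates, KM obtain these from a *margin condition*, which limits the mass of covariate values near the points where the score changes formula. The third is an $o_p(n^{-1/4})$ rate for the first-stage estimator of the choice probabilities.

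The second group has economic content. It can fail when players always select the same equilibrium. In a correctly specified game of this kind, we show that the coverage of KM's confidence set tends to zero (Proposition 3.1).

We remove all three groups of conditions, and interiority as well, in two steps. First, we describe the model by the probabilities of its predicted sets instead of by inequalities. The profiled likelihood is differentiable in these probabilities, and its gradient is piecewise linear in the choice probabilities (Theorem 3.1). Second, we subtract from Rao's statistic every bias that is compatible with the first-stage error bound. The resulting test is uniformly valid (Theorem 3.2). Only observations near a kink contribute to the correction. Hence, at interior points with bounded derivatives, under a margin condition and an $o(n^{-1/4})$ rate, the correction is negligible. The test then has exact size if the score covariance is nonzero, and the local power of the oracle Rao test if it is nonsingular (Theorem 3.3).

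We then strengthen the notion of coverage. For models that are Lipschitz on a compact parameter space, a likelihood ratio set covers all of $\Theta^*$ at once, in finite samples, whenever the first-stage bound holds (Theorem 3.4). Outcomes may take values in any compact metric space if the log density of the predicted set is Lipschitz and the relevant divergences are finite.

These gains have a price. The first stage is computed on a separate pilot sample, and the researcher must supply a bound on its error. We also impose an explicit envelope on the model's derivatives. Theorem 3.5 shows, in an entry game, that the first-stage rate necessarily limits the worst-case precision of any valid confidence set.

**Related Literature.** The target and the score approach are due to KM. Chen, Christensen, and Tamer (2018) and Kaido and Zhang (2025) give likelihood-based methods under correct specification, the latter with finite-sample validity. Li and Henry (2026) also maintain correct specification of the structural model. Andrews and Kwon (2024) and Hounyo (2026) allow for misspecification but study different targets.

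Several of our tools are borrowed. The block structure of the KL projection on a core is known from Huber and Strassen (1973) and Fujishige (1980). Lemma B.2(ii) is the four-point inequality of Csiszár and Tusnády (1984). Allowing for the worst case over a set of nuisance values follows Berger and Boos (1994) and Armstrong and Kolesár (2018). Rank-dependent critical values appear in Andrews and Guggenberger (2019). Our likelihood ratio set builds on the criterion sets of Chernozhukov, Hong, and Tamer (2007) and the relative fit tests of Park, Balakrishnan, and Wasserman (2023). Similar kinks arise for optimal treatment values, where Luedtke and van der Laan (2016) and Whitehouse et al. (2025) allow for ties while retaining a margin condition. Our lower bound adapts the moment matching method of Juditsky and Nemirovski (2002).

**Outline.** Section 2 sets up the model. Section 3 presents the results. Section 4 discusses computation, and Section 5 concludes. Appendix A proves the main results, and Appendix B collects the lemmas.

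## 2. Notation and Motivating Example

The outcome $Y$ takes values in a compact metric space $\mathcal Y$ and the covariate $X$ in a Borel set $\mathcal X\subseteq\mathbb R^{d_X}$. Their law $P$ belongs to a class $\mathcal P$, and $P_0(\cdot|x)$ is the conditional law of $Y$. Given $\theta\in\Theta\subseteq\mathbb R^d$ and a latent vector $U$, the model predicts a nonempty closed set $G(U|x;\theta)\subseteq\mathcal Y$. Its law is $m_\theta(\cdot|x)$, which is Borel in $(\theta,x)$.

Let $\operatorname{core}(m)$ be the set of laws of random elements that belong almost surely to a random set with law $m$ (Artstein, 1983). Let $I(\cdot\|\cdot)$ denote KL divergence. When its second argument is a set, we take the infimum over that set. The pseudo-true set is
$$
\Theta^*(P)=\arg\min_{\theta\in\Theta}D(\theta),\qquad D(\theta)=\mathbb E\big[I\big(P_0(\cdot|X)\,\|\,\operatorname{core}(m_\theta(\cdot|X))\big)\big].
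$$

When $\mathcal Y$ is finite, we identify laws with vectors and write $p_0(x)$ for $P_0(\cdot|x)$. Let $\Delta(A)$ be the probability vectors supported on $A$, let $\Delta_c$ be those with all entries at least $c$, and let $\langle s,p\rangle=\sum_y s(y)p(y)$. Conditioning on the predicted set gives the Minkowski sum
$$
\operatorname{core}(m)=\sum_{A\neq\emptyset}m(A)\Delta(A).\tag{2.1}
$$
For $p\in\mathbb R^{\mathcal Y}_{++}$, let $V(m,p)=\max_{q\in\operatorname{core}(m)}\langle \ln q,p\rangle$, with maximizer $q^*(m,p)$. Then $L(\theta)=\mathbb E[V(m_\theta(\cdot|X),p_0(X))]$ equals $-D(\theta)$ plus a constant.

We observe an i.i.d. sample $(Y_i,X_i)_{i=1}^n$, with sample average $\mathbb E_n$. An independent pilot sample of size $n_0$ yields an estimator $\hat P(\cdot|x)$, written $\hat p(x)$ in the finite case. Expectations hold the pilot fixed.

**Example 1** (Static entry game). We use a one-parameter version of the game in KM's Section 3.4. Payoffs are $Y_1(U_1-\theta Y_2)$ and $Y_2(U_2-Y_1/2)$, with $U$ uniform on $[0,1]^2$ and $\Theta=[1/4,3/4]$. The set $G$ collects the pure strategy equilibria. Label the outcomes $11,10,01$. For every $x$,
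$$
m_\theta(\{11\})=m_\theta(\{10\})=\tfrac{1-\theta}{2},\qquad m_\theta(\{01\})=m_\theta(\{10,01\})=\tfrac\theta2 .
$$
Let $X$ be uniform on $[0,1]^{d_X}$. We will consider DGPs of the form
$$
p_0(x)=(p_{11},p_{10},p_{01})=\big(\tfrac14,\ \tfrac14-u(x),\ \tfrac12+u(x)\big),\qquad |u|\le\tfrac18.\tag{2.2}
$$
If $u\le0$, the model is correctly specified at $\theta=1/2$. The case $u\equiv0$ arises when $01$ is always selected in the region of multiplicity. $\square$

## 3. Inference Robust to Misspecification and to Kinks

### 3.1. The Score Function

**Assumption 1.**

(a) $\mathcal Y$ is finite. For a known $c>0$ and all $(P,\theta,x,y)$, we have $p_0(x)\in\Delta_c$ and $\sum_{A\ni y}m_\theta(A|x)\ge c$.

(b) For each $\theta$ there is a known convex set $C_\theta$ with $\theta\in C_\theta\subseteq\Theta$. There are vectors $\dot m_\theta(A|x)$, Borel in $(\theta,x)$, such that
$$m_\vartheta(A|x)=m_\theta(A|x)+\dot m_\theta(A|x)^\top(\vartheta-\theta)+o(\|\vartheta-\theta\|)\quad\text{as }\vartheta\to\theta\text{ in }C_\theta.$$
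For a function $\Lambda$, we have $\sum_A\|\dot m_\theta(A|x)\|\le\Lambda(x)$, and $\|m_\vartheta(\cdot|x)-m_\theta(\cdot|x)\|_1\le\Lambda(x)\|\vartheta-\theta\|$ for $\vartheta\in C_\theta$.

(c) $\Lambda(X)^2$ is uniformly integrable over $\mathcal P$.

The bounds in (a) follow from KM's standing bound on $p_0$ and their Assumption 1(d). Differentiability of $m_\theta$ is equivalent to that of KM's containment functional, by Möbius inversion. KM assume square integrable derivatives. The envelope $\Lambda$ strengthens this enough to differentiate under the expectation and to apply a central limit theorem along sequences of DGPs. Their proofs use both steps as well.

At an interior point of a smooth model, $C_\theta$ is a ball. At a boundary point, or where the model changes regime, it can be one-sided. Define the normal cone
$$N_\theta=\{v:v^\top(\vartheta-\theta)\le0\ \text{ for all }\vartheta\in C_\theta\}.$$

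Fix $(\theta,x)$ and write $m=m_\theta(\cdot|x)$. For $p\in\mathbb R^{\mathcal Y}_{++}$, put
$$
w(y)=\frac{p(y)}{q^*(m,p)(y)},\qquad \bar w(A)=\max_{y\in A}w(y),\qquad g_\theta(x,p)=\sum_A\dot m_\theta(A|x)\,\bar w(A).\tag{3.1}
$$
Let $\sigma=(B_1,\dots,B_k)$ be an ordered partition of $\mathcal Y$. Let $\mathcal A_j$ collect the sets that meet $B_j$ and no earlier block, and define
$$
M_j=\sum_{A\in\mathcal A_j}m(A),\qquad F_j=\sum_{A\in\mathcal A_j}m(A)\Delta(A\cap B_j).
$$
If all $M_j>0$, set
$$
K_\sigma=\Big\{p\in\mathbb R^{\mathcal Y}_{++}:\ \frac{M_j\,p\mathbf 1_{B_j}}{p(B_j)}\in F_j\ \text{for all }j,\ \ \frac{p(B_1)}{M_1}\ge\dots\ge\frac{p(B_k)}{M_k}\Big\},
$$
$$
s^\sigma(y)=\frac{1}{M_j}\sum_{A\in\mathcal A_j}\dot m_\theta(A|x),\qquad y\in B_j.\tag{3.2}
$$
The set $K_\sigma$ is a polyhedral cone intersected with the open orthant. Call $\sigma$ *full* if $K_\sigma$ has nonempty interior. By Lemma B.1, every $p$ lies in $K_\sigma$ for some full $\sigma$. The *score* is $s_\theta(y|x;p)=s^\sigma(y)$ for the first such $\sigma$ in a fixed enumeration.

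**Theorem 3.1.** *Let Assumption 1 hold, and let $p\in\Delta_c$.*

*(i) Relative to $C_\theta$, the map $\vartheta\mapsto V(m_\vartheta(\cdot|x),p)$ is differentiable at $\theta$ with derivative $g_\theta(x,p)$. Likewise, $L$ has derivative $\Psi(\theta)=\mathbb E[g_\theta(X,p_0(X))]$. If $\theta\in\Theta^*(P)$, then $\Psi(\theta)\in N_\theta$.*

*(ii) We have $g_\theta(x,p)=\langle s_\theta(\cdot|x;p),p\rangle$ and $\|s_\theta(y|x;p)\|\le\Lambda(x)/c^2$. The map $g_\theta(x,\cdot)$ is piecewise linear. On $\Delta_c$ it is $\Lambda(x)/c^2$-Lipschitz for $\|\cdot\|_1$.*

*(iii) For all $p'$ in a neighborhood of $p$, $\langle s_\theta(\cdot|x;p'),p\rangle=g_\theta(x,p)$.*

*(iv) If $g_\theta(x,\cdot)$ is linear near $p$, its coefficients are $s_\theta(\cdot|x;p)$. If also $\theta\in\operatorname{int}C_\theta$ and the support of $m_\vartheta(\cdot|x)$ is constant near $\theta$, then $s_\theta(y|x;p)=\nabla_\theta\ln q^*(m_\theta(\cdot|x),p)(y)$.*

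Parts (i) and (ii) deliver KM's Theorem 3.1 without their Assumption 1(e)(f). Their argument needs unique Lagrange multipliers on the inequalities. Ours needs only the ratio $w$, which is always unique. Part (iii) is an orthogonality property. Its neighborhood can be arbitrarily small when $p$ is near a kink, so orthogonality alone does not make the plug-in bias quadratic.

**Example 1** (Continued). Let $z=(1-\theta)p_{01}-2\theta p_{10}$, and suppose $\theta p_{10}\le p_{01}$, as holds in (2.2). If $z\le0$, the blocks are $\{11\}$ and $\{10,01\}$, and (3.2) equals $\big(\frac{-1}{1-\theta},\frac1{1+\theta},\frac1{1+\theta}\big)$. If $z\ge0$, the blocks are singletons with $01$ before $10$, and (3.2) equals $\big(\frac{-1}{1-\theta},\frac{-1}{1-\theta},\frac1\theta\big)$. Hence
$$
g_\theta(x,p)=-\frac{p_{11}}{1-\theta}+\frac{p_{10}+p_{01}}{1+\theta}+\frac{z_+}{\theta(1-\theta^2)}.\tag{3.3}
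$$
With $u\equiv0$ and $\theta=1/2$, every covariate value sits at the kink $z=0$. $\square$

### 3.2. Rao's Test Statistic and Uniform Coverage

We first record why the plug-in statistic needs a correction.

**Proposition 3.1.** *In Example 1, let $u\equiv0$ and $d_X=1$. Estimate $p_0$ by full-sample frequencies on $\lfloor n^{1/4}\rfloor$ equal bins. The sup-norm error is $o_p(n^{-1/4})$, yet the probability that KM's confidence set contains the true value $1/2$ tends to zero.*

This does not contradict KM's theorem, because their equicontinuity condition fails here.

**Assumption 2.**

(i) $\hat p$ takes values in $\Delta_c$. For a known sequence $\delta_n\to0$,
$$\inf_{P\in\mathcal P}P\big(\sup_x\|\hat p(x)-p_0(x)\|_1\le\delta_n\big)\to1.$$

(ii) The regularization constants $\varepsilon_n>0$ satisfy $\varepsilon_n\to0$, $n\varepsilon_n\to\infty$, and $\delta_n^2/\varepsilon_n\to0$. For every $t>0$, $\sup_P\mathbb E[\Lambda^2\mathbf 1\{\Lambda^2>tn\varepsilon_n\}]/\varepsilon_n\to0$.

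Part (ii) does not restrict the DGP. By Assumption 1(c), it holds whenever $\varepsilon_n$ vanishes slowly enough.

Let $\hat s(y|x)=s_\theta(y|x;\hat p(x))$. Let $\bar s$ and $\hat\Sigma$ be its sample mean and covariance, and put $\tilde\Sigma=\hat\Sigma+\varepsilon_nI_d$. Define the band and the linearization error
$$
H(x)=\{p\in\Delta_c:\|p-\hat p(x)\|_1\le\delta_n\},\qquad r(x,p)=g_\theta(x,p)-\langle\hat s(\cdot|x),p\rangle .
$$
The biases compatible with the band lie in the Minkowski average
$$
\mathcal R_n(\theta)=\frac1n\sum_{i=1}^n\operatorname{conv}\{r(X_i,p):p\in H(X_i)\}.
$$
Our statistic is
$$
T_n(\theta)=n\min_{b\in\mathcal R_n(\theta),\ v\in N_\theta}(\bar s+b-v)^\top\tilde\Sigma^{-1}(\bar s+b-v).\tag{3.4}
$$
Fix $\alpha\in(0,1)$ and let $Z\sim N(0,I_d)$. For a positive semidefinite $\Gamma$, let $\operatorname{cv}(\Gamma)$ be the larger of $\chi^2_{1,1-\alpha}$ and the $1-\alpha$ quantile of $Z^\top\Gamma Z$. The confidence set is
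$$
CS_n=\big\{\theta\in\Theta:T_n(\theta)\le\operatorname{cv}(\tilde\Sigma^{-1/2}\hat\Sigma\tilde\Sigma^{-1/2})\big\}.
$$
This critical value never exceeds KM's value $\chi^2_{d,1-\alpha}$, so the next theorem also holds with theirs.

**Theorem 3.2.** *(i) Under Assumptions 1 and 2,*
$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}\ \inf_{\theta\in\Theta^*(P)}P(\theta\in CS_n)\ge1-\alpha .
$$
*(ii) Suppose in addition that $n\delta_n^4/\varepsilon_n\to0$. Suppose also that $\|\mathbb E[\hat s]-\Psi(\theta)\|\le C\delta_n^2$ on the event in Assumption 2(i), with one constant $C$ for all $P$ and $\theta\in\Theta^*(P)$. Then the conclusion holds with $\mathcal R_n(\theta)$ replaced by $\{0\}$.*

Part (i) dispenses with KM's Assumptions 1(c), 1(e), 1(f), 2, and 3(iv), and with their conditions on the covariance matrix. The first stage may converge at any rate. Part (ii) is for a researcher who maintains KM's quadratic expansion. She can omit the correction and still needs neither equicontinuity nor a constraint qualification.

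**Remark 3.1.** Consider KM's entry game with normal shocks, compact $\mathcal X$, compact convex $\Theta$, and correlation bounded away from $\pm1$. Allow interaction effects of either sign or zero, with $G=\mathcal Y$ when no pure equilibrium exists. On each closed quadrant of interaction effects, $m_\theta(A|x)$ is a sum of normal rectangle probabilities and is smooth. So the conditions on the model in Assumption 1 hold with $C_\theta$ the part of $\Theta$ in one such quadrant containing $\theta$. Theorem 3.2 thus supplies a uniformly valid confidence set for the case left open in KM's Appendix D.

### 3.3. Exact Size and Local Power

The distance of $p_0(x)$ from a kink is
$$
\kappa_\theta(x)=\sup\big\{t\ge0:\ g_\theta(x,\cdot)\text{ is linear on }\{p\in\mathbb R_{++}^{\mathcal Y}:\|p-p_0(x)\|_1<t\}\big\}.
$$
Let $s^\circ(y|x)=s_\theta(y|x;p_0(x))$ be the oracle score, with sample mean $\bar s^\circ$.

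**Theorem 3.3.** *Let Assumptions 1 and 2 hold with $\Lambda$ bounded. Take sequences $P_n\in\mathcal P$ and $\theta_n\in\Theta$. Let $\Psi_n$ be $\Psi(\theta_n)$ under $P_n$, and let $\mu_n=P_n(\kappa_{\theta_n}(X)\le2\delta_n)$.*

*(i) If $\operatorname{dist}(\Psi_n,N_{\theta_n})/(n^{-1/2}+\delta_n\mu_n)\to\infty$, then $P_n(\theta_n\in CS_n)\to0$.*

*For the remaining parts, suppose that $N_{\theta_n}=\{0\}$, $\mu_n\to0$, $n\delta_n^2\mu_n^2/\varepsilon_n\to0$, and $\operatorname{Var}(s^\circ)\to\Sigma$.*

*(ii) If $\theta_n\in\Theta^*(P_n)$ and $\Sigma\ne0$, then $P_n(\theta_n\in CS_n)\to1-\alpha$.*

*(iii) If $\Sigma$ is nonsingular and $\sqrt n\Psi_n\to h$, the critical value converges in probability to $\chi^2_{d,1-\alpha}$, and*
$$
T_n(\theta_n)=n\,\bar s^{\circ\top}\Sigma^{-1}\bar s^\circ+o_p(1)\ \overset{d}{\to}\ \chi^2_d(h^\top\Sigma^{-1}h).
$$

KM note that their critical value is conservative when partial identification makes $\Sigma$ singular. Part (ii) removes this slack.

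**Remark 3.2.** The conditions on $\mu_n$ hold if $P_n(\kappa_{\theta_n}(X)\le t)\le Ct$ for all $t$ and $n\delta_n^4/\varepsilon_n\to0$. In KM's entry game with negative interaction effects, the score changes formula only where one of their indices $Z_1,Z_2$ changes sign. Both are 1-Lipschitz in $p$, so $\kappa_\theta\ge\min_j|Z_j|$. With continuous covariates, their Assumption B.1(iii) therefore gives this margin bound.

**Remark 3.3.** Under KM's rate condition in the sup-norm, $n_0=n$ and $\delta_n=n^{-1/4}$ satisfy Assumption 2(i) with no further knowledge. The pilot can also be negligible. On a cube with a regular design, series estimators of a Hölder function of order $\beta$ have uniform sup-norm error $O_p((n_0/\ln n_0)^{-\beta/(2\beta+d_X)})$ (Chen and Christensen, 2015; KM, Appendix B.3). Projecting on $\Delta_c$ preserves this rate. If $\beta>d_X/2$ and $\Lambda$ is bounded, one may take
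$$n_0=\lceil n/\ln n\rceil,\qquad\delta_n=n^{-1/4}/\ln n,\qquad\varepsilon_n=1/\ln n.$$
KM's verification of equicontinuity uses $\beta>d_X$.

### 3.4. Coverage of the Entire Pseudo-True Set

A score test covers one point at a time, and it cannot exclude stationary points outside $\Theta^*$. Likelihood comparisons overcome both limits. They also need neither derivatives nor discrete outcomes.

**Assumption 3.** $\Theta$ is compact and lies in a ball of radius $R$. For a known $\lambda$, one of the following holds for all $\theta,\vartheta,x$.

(F) Assumption 1(a) holds, $\hat p(x)\in\Delta_c$, and $\|m_\theta(\cdot|x)-m_\vartheta(\cdot|x)\|_1\le c^2\lambda\|\theta-\vartheta\|$.

(G) $\mathcal Y$ is any compact metric space, and $m_\theta(\cdot|x)\le e^{\lambda\|\theta-\vartheta\|}m_\vartheta(\cdot|x)$. Both $D(\theta)$ and $I(\hat P(\cdot|x)\|\operatorname{core}(m_\theta(\cdot|x)))$ are finite.

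The inequality in (G) holds if $\theta$ enters only through the distribution of $U$, whose log density is $\lambda$-Lipschitz in $\theta$. An example is the auction model of Haile and Tamer (2003) with bounded valuations drawn from such a family.

Let $\hat Q_\theta(\cdot|x)$ minimize $I(\hat P(\cdot|x)\|Q)$ over $Q\in\operatorname{core}(m_\theta(\cdot|x))$. Let $\hat\ell_\theta(y|x)$ be the log density, with respect to $\hat P(\cdot|x)$, of its absolutely continuous part. We use the version that is Lipschitz in $\theta$, constructed in Appendix A. Put
$$
t_n=\sqrt{\tfrac2n\big\{2d\ln(1+2Rn)+\ln(2/\alpha)\big\}},\qquad e_n(\theta,\vartheta)=\lambda\Big\{t_n\|\theta-\vartheta\|+\frac{2t_n+4}{n}\Big\}.
$$
Given a number $\gamma_n\ge0$, define
$$
CS_n^L=\big\{\theta:\ \mathbb E_n[\hat\ell_\vartheta-\hat\ell_\theta]\le e_n(\theta,\vartheta)+\gamma_n\ \text{ for all }\vartheta\in\Theta\big\}.
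$$
In case (F), the band yields a correction that adapts to the kinks. Write $\hat q_\theta(x)$ for $\hat Q_\theta(\cdot|x)$, and let
$$
\rho_\theta(x,p)=V(m_\theta(\cdot|x),p)-\langle\ln\hat q_\theta(x),p\rangle,\qquad b_{\theta\vartheta}(x)=\max_{p\in H(x)}\{\rho_\theta(x,p)-\rho_\vartheta(x,p)\},
$$
$$
CS_n^H=\big\{\theta:\ \mathbb E_n[\hat\ell_\vartheta-\hat\ell_\theta-b_{\theta\vartheta}]\le3e_n(\theta,\vartheta)\ \text{ for all }\vartheta\in\Theta\big\}.
$$

**Theorem 3.4.** *Let Assumption 3 hold. Fix $n$ and condition on the pilot.*

*(i) Suppose $\mathbb E[I(P_0(\cdot|X)\|\hat P(\cdot|X))]\le\gamma_n$. With probability at least $1-\alpha$, we have $\Theta^*\subseteq CS_n^L$ and*
$$D(\theta)-D(\theta^*)\le2e_n(\theta,\theta^*)+2\gamma_n\quad\text{for all }\theta\in CS_n^L,\ \theta^*\in\Theta^*.$$

*(ii) In case (F), suppose $\sup_x\|\hat p(x)-p_0(x)\|_1\le\delta_n$. With probability at least $1-\alpha$, $\Theta^*\subseteq CS_n^H$. Suppose further that $\Theta$ is convex and Assumption 1(b) holds with $C_\theta=\Theta$ and $\Lambda\le c^2\lambda$. Let $\bar\mu_n=\sup_\theta P(\kappa_\theta(X)\le2\delta_n)$. Then, on the same event,*
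$$D(\theta)-D(\theta^*)\le6e_n(\theta,\theta^*)+4\lambda\delta_n\bar\mu_n\|\theta-\theta^*\|\quad\text{for all }\theta\in CS_n^H,\ \theta^*\in\Theta^*.$$

**Corollary 3.1.** *Let $d_H$ denote Hausdorff distance. Under the conditions and on the events of Theorem 3.4:*

*(a) For fixed $P$, if $\gamma_n\to0$, then $d_H(CS_n^L,\Theta^*)\to0$.*

*(b) If $D(\theta)-\min D\ge a\operatorname{dist}(\theta,\Theta^*)^2$ on $\Theta$ for some $a>0$, then*
$$
d_H(CS_n^L,\Theta^*)=O\Big(\sqrt{\tfrac{\ln n}{n}}+\sqrt{\gamma_n}\Big),\qquad d_H(CS_n^H,\Theta^*)=O\Big(\sqrt{\tfrac{\ln n}{n}}+\delta_n\bar\mu_n\Big).
$$
*The constants depend only on $(a,\lambda,d,R,\alpha)$.*

In (b), $CS_n^H$ attains the parametric rate up to $\sqrt{\ln n}$ when $\bar\mu_n=O(\delta_n)$ and $\delta_n=O(n^{-1/4})$. Its coverage does not depend on either condition. In case (F), one can also intersect $CS_n$ with $CS_n^L$, computing the latter with $1/n$ in place of $\alpha$ and $\gamma_n=\delta_n^2/c$. The intersection retains Theorem 3.2 and asymptotically discards stationary points outside $\Theta^*$.

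### 3.5. Role of the First-Stage Error Bound

Without a margin condition, our rates are those of the first stage. The next result shows that this cannot be avoided in general.

In Example 1, let $\mathcal P_\beta$ contain the DGPs with $X$ uniform, $p_0(x)\in\Delta_{1/8}$, and each coordinate of $p_0$ of Hölder norm at most 2, for a given order $\beta>0$. Each has a unique pseudo-true value $\theta^*(P)$. Put $r_n=n^{-\beta/(2\beta+d_X)}$.

**Theorem 3.5.** *Consider Example 1.*

*(i) With $n_0=n$ and suitable $(\hat p,\gamma_n)$, the set $CS_n^L$ contains $\theta^*(P)$ and has diameter at most $Cr_n\sqrt{\ln n}$, with probability at least $1-\alpha-o(1)$ uniformly over $\mathcal P_\beta$.*

*(ii) Let $\widetilde{CS}_n$ be any confidence set based on $n$ observations, with measurable supremum, such that $\liminf_n\inf_{P\in\mathcal P_\beta}P(\theta^*(P)\in\widetilde{CS}_n)\ge1-\alpha$. There are a constant $c_1>0$, depending only on $(\beta,d_X)$, and correctly specified $P_n\in\mathcal P_\beta$ with $\theta^*(P_n)=1/2$, such that*
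$$
\liminf_{n\to\infty}P_n\Big(\sup\widetilde{CS}_n\ge\tfrac12+\frac{c_1r_n}{(\ln n)^3}\Big)\ge1-\alpha .
$$

A researcher who knew the model to be correct could estimate $\theta$ at rate $n^{-1/2}$ from the frequency of $11$. In this game, robustness to misspecification therefore costs a power of $n$ at some correctly specified DGPs.

## 4. Computation of the Score Function

Formula (3.2) requires neither a core determining class nor numerical differentiation of $q^*$. One solves the convex program for $q^*$ once at $\hat p(X_i)$, sorts the ratios $w(y)$, and takes their level sets as blocks. Outside finitely many hyperplanes, this partition is full and gives the score. Enumerating partitions handles the exceptional points.

Since $r(x,\cdot)$ is piecewise linear, $\mathcal R_n(\theta)$ is a polytope. When $N_\theta$ is polyhedral, (3.4) is a convex quadratic program. An observation whose band lies inside one linear piece contributes $\{0\}$. The number of pieces can be large, but replacing $\mathcal R_n(\theta)$ by any larger set preserves Theorem 3.2.

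**Example 1** (Continued). Suppose $\theta p_{10}<p_{01}$ throughout the bands, and let $\hat z_i$ be $z$ evaluated at $\hat p(X_i)$. By (3.3),
$$
\mathcal R_n(\theta)\subseteq\Big[0,\ \frac{1}{\theta(1-\theta^2)}\cdot\frac1n\sum_{i=1}^n(2\delta_n-|\hat z_i|)_+\Big].\qquad\square
$$

## 5. Conclusions

Given a first-stage error bound, score inference on the pseudo-true set of a smooth model with finitely many outcomes needs no constraint qualification. A margin condition affects its power but is not needed for its validity. For Lipschitz models, likelihood comparisons extend coverage to the whole set, to finite samples, and to continuous outcomes.

Two limitations remain. The constants in Theorem 3.4 are conservative, and we have not studied numerical performance. For continuous outcomes, we obtain neither a score test nor a parametric rate.

## Appendix A: Proofs of Main Theorems

In the finite case, the score, $\kappa_\theta$, and the support functions of the summands of $\mathcal R_n$ are semialgebraic functions of $(m,\dot m,p)$. They are therefore Borel. The letter $C$ denotes constants that may change between appearances.

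**Proof of Theorem 3.1.**

*Part (i).* Let $m'=m_\vartheta(\cdot|x)$, and let $q',\bar w'$ be the associated maximizer and maximal ratios. Use $\ln t\le t-1$, then (2.1), and then $\sum_Am(A)\bar w(A)=1$ from Lemma B.1(i). This gives
$$
V(m',p)-V(m,p)\le\langle w,q'\rangle-1\le\sum_A\{m'(A)-m(A)\}\bar w(A).
$$
Exchanging $m$ and $m'$ gives the reverse inequality with $\bar w'$ in place of $\bar w$. By Lemma B.1(ii) and (iv), $\bar w'\to\bar w$ as $m'\to m$. Assumption 1(b) now yields the derivative $g_\theta(x,p)$.

The same inequalities bound the difference quotients by $\Lambda(x)/c$, so dominated convergence applies to $L$. Finally, if $\theta$ maximizes $L$, the derivative along each segment from $\theta$ into $C_\theta$ is nonpositive. Thus $\Psi(\theta)\in N_\theta$.

*Part (ii).* Substituting Lemma B.1(iii) in (3.1) gives $g_\theta(x,\cdot)=\langle s^\sigma,\cdot\rangle$ on $K_\sigma$. If $K_\sigma$ meets $\Delta_c$, then $M_j=q^*(B_j)\ge c^2$, which bounds $s^\sigma$. A segment in $\Delta_c$ splits into finitely many closed subsegments, each in one $K_\sigma$. The Lipschitz bound follows.

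*Part (iii).* The sets $K_\sigma$ are relatively closed and finite in number. So for $p'$ near $p$, every $K_\sigma$ that contains $p'$ also contains $p$.

*Part (iv).* If $\sigma$ is full and $p\in K_\sigma$, every neighborhood of $p$ meets the interior of $K_\sigma$, by convexity. Hence $s^\sigma$ equals the coefficients of the local linear map.

Next, $\sigma$ is full if and only if $M_j>0$ and $\dim F_j=|B_j|-1$ for all $j$. Indeed, the ordering constraints can be met strictly by rescaling the blocks. Fullness therefore depends only on the support of $m$.

Take $\vartheta_l\to\theta$. Along a subsequence, one full $\sigma$ has $p\in K_\sigma$ at every $\vartheta_l$. It is also full at $\theta$, and passing to the limit shows that $p\in K_\sigma$ at $\theta$. Thus $s^\sigma=s_\theta(\cdot|x;p)$. By Lemma B.1(iii), the change in $\ln q^*(y)$ for $y\in B_j$ is
$$\ln M_j(\vartheta_l)-\ln M_j(\theta)=s^\sigma(y)^\top(\vartheta_l-\theta)+o(\|\vartheta_l-\theta\|).$$
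Every sequence has such a subsequence, which proves the claim. $\blacksquare$

**Proof of Proposition 3.1.** Let $J=\lfloor n^{1/4}\rfloor$. With probability approaching one, every bin has at least $n/(2J)$ observations. Hoeffding's inequality then gives a sup-norm error of $O_p(\sqrt{J\ln n/n})=o_p(n^{-1/4})$. In particular, (3.3) applies in every bin with probability approaching one.

Let $\zeta=(0,-4,2)$ and $s^1=(-2,2/3,2/3)$, viewed as functions of $y$. Both have mean zero, and $\mathbb E\zeta^2=6$. Put $S_j=\sum_i\zeta(Y_i)\mathbf 1\{X_i\in\text{bin }j\}$. At $\theta=1/2$ we have $z=\langle\zeta,p\rangle/4$. The average plug-in score in a bin is $g_{1/2}$ evaluated at that bin's frequencies. So the sum of the plug-in scores equals
$$
\sum_{i=1}^ns^1(Y_i)+\frac23\sum_{j=1}^J(S_j)_+ .
$$
The first term is $O_p(\sqrt n)$.

For the second, $\mathbb ES_j=0$, $\mathbb ES_j^2=6n/J$, and $\mathbb ES_j^4\le C(n/J)^2$. Hölder's inequality gives
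$$\mathbb E(S_j)_+=\tfrac12\mathbb E|S_j|\ge\tfrac12(\mathbb ES_j^2)^{3/2}(\mathbb ES_j^4)^{-1/2}\ge\sqrt{n/J}/C.$$
Changing one observation changes $\sum_j(S_j)_+$ by at most 8. Its variance is thus $O(n)$ by the Efron–Stein inequality.

Hence $\sqrt n$ times the average score is at least $\sqrt J/C-O_p(1)$. The scores, and so KM's variance estimator, are bounded. Their statistic therefore diverges in probability. $\blacksquare$

**Proof of Theorem 3.2.** Condition on the pilot. By Assumption 2(i), it suffices to consider arbitrary sequences $P_n\in\mathcal P$, $\theta_n\in\Theta^*(P_n)$, and nonrandom $\hat p$ with $p_0(x)\in H(x)$ for all $x$. We may pass to subsequences.

*Step 1: the studentized average.* Let $\Sigma_n=\operatorname{Var}(\hat s)$, $\Omega_n=\Sigma_n+\varepsilon_nI_d$, and
$$\xi_i=\Omega_n^{-1/2}\{\hat s(Y_i|X_i)-\mathbb E\hat s\}.$$
Then $\Gamma_n=\operatorname{Var}(\xi_i)\preceq I_d$, and along a subsequence $\Gamma_n\to\Gamma$.

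By Theorem 3.1(ii), $\|\xi_i\|\le(\Lambda(X_i)+\mathbb E\Lambda)/(c^2\sqrt{\varepsilon_n})$. The mean $\mathbb E\Lambda$ is bounded and $n\varepsilon_n\to\infty$. So for each $t>0$ and large $n$,
$$
\mathbb E\big[\|\xi_i\|^2\mathbf 1\{\|\xi_i\|>t\sqrt n\}\big]\le\frac{4}{c^4\varepsilon_n}\mathbb E\big[\Lambda^2\mathbf 1\{\Lambda^2>t^2c^4n\varepsilon_n/4\}\big]\to0.\tag{A.1}
$$
The Lindeberg–Feller theorem gives $\sqrt n\,\bar\xi\overset d\to N(0,\Gamma)$.

The sample covariance $\hat\Gamma_n$ of the $\xi_i$ satisfies $\hat\Gamma_n-\Gamma_n=o_p(1)$. To see this, truncate at $\|\xi_i\|\le t\sqrt n$. Each entry of the truncated second moment average has variance at most $t^2d$, the rest is negligible by (A.1), and $t$ is arbitrary. Consequently,
$$
\Omega_n^{-1/2}\tilde\Sigma\,\Omega_n^{-1/2}=I_d+\hat\Gamma_n-\Gamma_n=I_d+o_p(1),\tag{A.2}
$$
$$
n(\bar s-\mathbb E\hat s)^\top\tilde\Sigma^{-1}(\bar s-\mathbb E\hat s)\overset d\to Z^\top\Gamma Z.\tag{A.3}
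$$
The matrix $\tilde\Sigma^{-1/2}\hat\Sigma\tilde\Sigma^{-1/2}$ is similar to $(I_d+\hat\Gamma_n-\Gamma_n)^{-1}\hat\Gamma_n$. Its eigenvalues thus converge in probability to those of $\Gamma$. The function $\operatorname{cv}$ is continuous in the eigenvalues, so the critical value converges in probability to $\operatorname{cv}(\Gamma)$. This number is positive, and so it is a continuity point of the law of $Z^\top\Gamma Z$. Step 1 has not used $\theta_n\in\Theta^*(P_n)$.

*Step 2: the bias.* By Theorem 3.1(ii), $r(x,\hat p(x))=0$ and
$$
\|r(x,p)\|\le2\Lambda(x)\delta_n/c^2\quad\text{for }p\in H(x).\tag{A.4}
$$
Put $r_0(x)=r(x,p_0(x))$. Iterated expectations give $\Psi(\theta_n)=\mathbb E\hat s+\mathbb Er_0$.

In (3.4), choose $b=\mathbb E_nr_0$ and $v=\Psi(\theta_n)$. The first choice is feasible because $p_0(x)\in H(x)$, and the second by Theorem 3.1(i). Then
$$\bar s+b-v=(\bar s-\mathbb E\hat s)+(\mathbb E_n-\mathbb E)r_0 .$$
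By (A.4), $\sqrt n\,\Omega_n^{-1/2}(\mathbb E_n-\mathbb E)r_0$ has second moment at most $C\delta_n^2/\varepsilon_n\to0$. With (A.2), this shows that $T_n(\theta_n)$ is at most the left side of (A.3) plus $o_p(1)$. The lower limit of the coverage probability is thus at least $\Pr(Z^\top\Gamma Z\le\operatorname{cv}(\Gamma))\ge1-\alpha$. This proves (i).

For (ii), choose $b=0$ and $v=\Psi(\theta_n)$. Then use $\sqrt n\|\Omega_n^{-1/2}\mathbb Er_0\|\le C\sqrt{n\delta_n^4/\varepsilon_n}\to0$ in the same argument. $\blacksquare$

**Proof of Theorem 3.3.** Condition on the pilot as before. If $\kappa_{\theta_n}(x)>2\delta_n$, then $H(x)$ lies in an open set on which $g_{\theta_n}(x,\cdot)$ is linear. By Theorem 3.1(iv), $\hat s(\cdot|x)=s^\circ(\cdot|x)$, and $r(x,\cdot)=0$ on $H(x)$. For other $x$, use (A.4) and boundedness of the scores. We obtain
$$
\|\mathbb E\hat s-\Psi_n\|\le C\delta_n\mu_n,\qquad\mathbb E\max_{b\in\mathcal R_n}\|b\|\le C\delta_n\mu_n,\qquad\mathbb E\|\hat s-s^\circ\|^2\le C\mu_n.\tag{A.5}
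$$

*Part (i).* Since $\tilde\Sigma\preceq CI_d$,
$$\sqrt{T_n(\theta_n)}\ge\sqrt{n/C}\,\big\{\operatorname{dist}(\Psi_n,N_{\theta_n})-O_p(n^{-1/2}+\delta_n\mu_n)\big\}.$$
The right side diverges, while the critical value is bounded.

*Part (ii).* Here $\Psi_n=0$. By (A.5), $\sqrt{T_n(\theta_n)}$ differs from the square root of the left side of (A.3) by $O_p(\sqrt{n/\varepsilon_n}\,\delta_n\mu_n)=o_p(1)$. Also by (A.5), $\Sigma_n\to\Sigma\neq0$. Since $\varepsilon_n\to0$, the largest eigenvalue of any subsequential limit $\Gamma$ is 1. So $Z^\top\Gamma Z$ has a continuous law and stochastically dominates $\chi_1^2$. Hence $\operatorname{cv}(\Gamma)$ is exactly its $1-\alpha$ quantile.

*Part (iii).* By (A.5), the mean and the variance of $\sqrt n(\bar s-\bar s^\circ)$ tend to zero, and $\sqrt n\max_{b\in\mathcal R_n}\|b\|=o_p(1)$. Moreover, $\tilde\Sigma\to\Sigma$ in probability and $\Gamma=I_d$. The central limit theorem for the bounded variables $s^\circ$ completes the proof. $\blacksquare$

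**Proof of Theorem 3.4.** We first check that $\hat\ell_\theta$ can be taken $\lambda$-Lipschitz in $\theta$. In case (F), this follows from Lemma B.1(ii) and (iv).

In case (G), fix a countable dense subset of $\Theta$. For each $\theta$ in it, the core is compact-valued with Borel graph in $x$, and $I$ is jointly lower semicontinuous. A Borel minimizer therefore exists (Brown and Purves, 1973, Corollary 1), and it has a jointly Borel density. By Lemma B.2(iii), the Lipschitz bound holds on the dense subset outside a Borel set of $(y,x)$ whose sections are $\hat P(\cdot|x)$-null. Set $\hat\ell=0$ on that set, and extend to $\Theta$ by continuity. By Lemma B.2(iii) again, the extension is a version of $\hat\ell_\theta$ for every $\theta$.

The same lemmas, applied to $P_0(\cdot|x)$, show that $D$ is Lipschitz. Hence $\Theta^*$ is nonempty and compact.

*Part (i).* Let $\hat D(\theta)=\mathbb E[I(P_0(\cdot|X)\|\hat Q_\theta(\cdot|X))]$. By Lemma B.2(ii), $D\le\hat D\le D+\gamma_n$. The function $f_{\theta\vartheta}=\hat\ell_\vartheta-\hat\ell_\theta$ has mean $\hat D(\theta)-\hat D(\vartheta)$. On the event of Lemma B.3, it follows that
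$$|\mathbb E_nf_{\theta\vartheta}-\{D(\theta)-D(\vartheta)\}|\le e_n(\theta,\vartheta)+\gamma_n\quad\text{for all }\theta,\vartheta.$$
Taking $\theta\in\Theta^*$ gives coverage. Taking $\theta\in CS_n^L$ and $\vartheta=\theta^*$ gives the bound.

*Part (ii).* Now let $f_{\theta\vartheta}=\hat\ell_\vartheta-\hat\ell_\theta-b_{\theta\vartheta}$. Both terms of $\rho_\theta$ are $\lambda$-Lipschitz in $\theta$, so Lemma B.3 applies to $f/3$. We have
$$D(\theta)-D(\vartheta)=\mathbb E\big[\hat\ell_\vartheta-\hat\ell_\theta+\rho_\vartheta(X,p_0(X))-\rho_\theta(X,p_0(X))\big].$$
Since $p_0(x)\in H(x)$,
$$
\mathbb Ef_{\theta\vartheta}\le D(\theta)-D(\vartheta)\le\mathbb Ef_{\theta\vartheta}+\mathbb E[b_{\theta\vartheta}+b_{\vartheta\theta}].
$$
On the event of Lemma B.3, the left inequality gives coverage. For $\theta\in CS_n^H$, we also have $\mathbb Ef_{\theta\vartheta}\le6e_n(\theta,\vartheta)$. It remains to show that $\mathbb Eb_{\theta\vartheta}\le2\lambda\delta_n\bar\mu_n\|\theta-\vartheta\|$ for all pairs.

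Fix $x$ and $p\in H(x)$, and drop $x$ where possible. Put $\theta_t=\vartheta+t(\theta-\vartheta)$ and $p_\tau=\hat p+\tau(p-\hat p)$. By Theorem 3.1(i), for $p'\in\Delta_c$,
$$
\phi(p'):=V(m_\theta,p')-V(m_\vartheta,p')=\int_0^1(\theta-\vartheta)^\top g_{\theta_t}(x,p')\,dt .
$$
The function $\phi-(\rho_\theta-\rho_\vartheta)$ is linear in $p'$. By Lemma B.2(ii), both $\rho_\theta(p_\tau)$ and $\rho_\vartheta(p_\tau)$ lie between 0 and $I(p_\tau\|\hat p)=O(\tau^2)$. Therefore
$$
\rho_\theta(p)-\rho_\vartheta(p)=\lim_{\tau\downarrow0}\Big\{\phi(p)-\phi(\hat p)-\frac{\phi(p_\tau)-\phi(\hat p)}{\tau}\Big\}.
$$
Replace $\phi$ by $g_{\theta_t}(x,\cdot)$ inside the braces. The result is zero if $\kappa_{\theta_t}(x)>2\delta_n$. Otherwise its norm is at most $2\lambda\delta_n$, by Theorem 3.1(ii). Hence
$$b_{\theta\vartheta}(x)\le2\lambda\delta_n\|\theta-\vartheta\|\int_0^1\mathbf 1\{\kappa_{\theta_t}(x)\le2\delta_n\}\,dt.$$
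Taking expectations completes the proof. $\blacksquare$

**Proof of Corollary 3.1.** Part (a) follows from Theorem 3.4(i), continuity of $D$, and compactness of $\Theta$. For (b), take $\theta^*$ nearest to $\theta$ and put $t=\|\theta-\theta^*\|$. Each bound in Theorem 3.4 then has the form $at^2\le At+B$, which implies $t\le A/a+\sqrt{B/a}$. $\blacksquare$

**Proof of Theorem 3.5.**

*Part (i).* The value $V(m_\theta,p)$ is $p_{11}\ln\{(1-\theta)/2\}$ plus the maximum of a concave function of $(q_{10},q_{01})$. The constraints are jointly linear in $(\theta,q)$, so this maximum is concave in $\theta$. Thus $L$ is strongly concave with modulus $1/8$. It has a unique maximizer, and $D(\theta)-D(\theta^*)\ge(\theta-\theta^*)^2/16$.

Assumption 3(F) holds with $c=1/8$ and $\lambda=128$. The estimator in Remark 3.3 satisfies Assumption 2(i) with $\delta_n=r_n\sqrt{\ln n}$. Since $I(p\|\hat p)\le\|p-\hat p\|_1^2/c$, we may take $\gamma_n=8\delta_n^2$. Now apply Theorem 3.4(i) and Corollary 3.1(b).

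*Part (ii). Step 1: the pseudo-true value.* Substituting (2.2) in (3.3) gives
$$
\theta(1-\theta^2)L'(\theta)=\theta(\tfrac12-\theta)+\mathbb E\big[\{\tfrac12-\theta+(1+\theta)u(X)\}_+\big].
$$
This is positive for $\theta<1/2$. For $\theta\ge1/2$, it is at least $(1+\theta)\{\mathbb Eu_+-(\theta-\frac12)\}$. Hence
$$\theta^*\ge\tfrac12+\mathbb E[u(X)_+].\tag{A.6}$$

*Step 2: two priors.* Let $l=\lceil n^{1/(2\beta+d_X)}\rceil$. Divide the unit cube into $J=l^{d_X}$ equal cubes with lower corners $x_j$. Fix a smooth nonzero $\varphi$ with values in $[0,1]$ and compact support in $(0,1)^{d_X}$. For $\tau_j\in[-1,1]$, set
$$u(x)=a\sum_{j=1}^J\tau_j\,\varphi(l(x-x_j)),\qquad a=a_0l^{-\beta}.$$
For a small constant $a_0\le1/8$, all these DGPs belong to $\mathcal P_\beta$. Moreover, $6a^2n/J\le1$.

Let $k=\lceil\ln n\rceil$. Let $\omega_j$ be i.i.d. and uniform on $\{0,\pi/k,\dots,(2k-1)\pi/k\}$. Define two priors by
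$$
\Pi_0:\ \tau_j=\tfrac12\big\{\cos(\omega_j+\tfrac{\pi}{2k})-\cos\tfrac{\pi}{2k}\big\},\qquad\Pi_1:\ \tau_j=\tfrac12\big\{\cos\omega_j-\cos\tfrac\pi{2k}\big\}.
$$
The average of a trigonometric polynomial of degree below $2k$ over $2k$ equally spaced angles is its constant term. So the moments of $\tau_j$ of order below $2k$ agree under the two priors.

Under $\Pi_0$, all $\tau_j\le0$. The model is then correctly specified, and $\theta^*=1/2$. Under $\Pi_1$, with probability $1/(2k)$ we have $\tau_j=\sin^2(\pi/(4k))\ge1/(4k^2)$. Since $J/k\to\infty$, this occurs in at least $J/(4k)$ cubes with probability approaching one. On that event, (A.6) gives
$$\theta^*\ge\tfrac12+\frac{a\int\varphi}{16k^3}\ge\tfrac12+\frac{c_1r_n}{(\ln n)^3}.\tag{A.7}$$

*Step 3: the mixtures are indistinguishable.* Condition on the covariates. Each mixture is then a product over the cubes. Consider cube $j$, with $n_j$ observations. Its likelihood ratio against $u\equiv0$ is $\prod_i\{1+a\tau_j\varphi_i\zeta(Y_i)\}$, where $\varphi_i\in[0,1]$ and $\zeta$ is as in the proof of Proposition 3.1.

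Expand this product over subsets of the observations. The terms are orthogonal under $u\equiv0$, and those of order below $2k$ are the same in the two mixtures. Higher moments of $\tau_j$ differ by at most 2. By Cauchy–Schwarz, the total variation distance $TV_j$ in cube $j$ satisfies
$$TV_j^2\le\sum_{s\ge2k}\binom{n_j}{s}(6a^2)^s.$$
Since $\mathbb E\binom{n_j}{s}\le(n/J)^s/s!$, we get $\mathbb E\,TV_j^2\le2/(2k)!$. The distance between the two mixtures is therefore at most $J\sqrt{2/(2k)!}$. This tends to zero, because $J\le2^{d_X}n$ and $(2k)!$ grows faster than any power of $n$.

By coverage and (A.7), the event in the theorem has probability at least $1-\alpha-o(1)$ under the $\Pi_1$ mixture. The same then holds under the $\Pi_0$ mixture, and hence at some DGP in the support of $\Pi_0$. $\blacksquare$

## Appendix B: Lemmas Used in Proofs of Main Theorems

**Lemma B.1.** *Let $\mathcal Y$ be finite. Let $m$ and $m'$ be laws under which each $y$ belongs to the random set with probability at least $c$. Let $p\in\mathbb R_{++}^{\mathcal Y}$.*

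*(i) The maximizer $q^*(m,p)$ is unique and positive. A positive $q\in\operatorname{core}(m)$ equals it if and only if $w=p/q$ satisfies $\langle w,q\rangle=\sum_Am(A)\bar w(A)$.*

*(ii) If $p\in\Delta_c$, then $w\le1/c$ and $q^*\ge c^2$.*

*(iii) If $p\in K_\sigma$, then $q^*(y)=M_jp(y)/p(B_j)$ for $y\in B_j$, and $\bar w(A)=p(B_j)/M_j$ for $A\in\mathcal A_j$. The sets $K_\sigma$ with $\sigma$ full cover $\mathbb R^{\mathcal Y}_{++}$.*

*(iv) If $p\in\Delta_c$, then $\max_y|q^*(m,p)(y)-q^*(m',p)(y)|\le\|m-m'\|_1$.*

*Proof.* (i) The core is compact and convex and contains a positive vector. The objective is strictly concave, with gradient $w$. So $q$ is optimal if and only if it maximizes $\langle w,\cdot\rangle$ over the core. By (2.1), that maximum is $\sum_Am(A)\bar w(A)$.

(ii) For each $y$, some $q$ in the core has $q(y)\ge c$. Then $cw(y)\le\langle w,q\rangle\le\langle w,q^*\rangle=1$. It follows that $q^*=p/w\ge c^2$.

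(iii) The stated vector is a sum of elements of the $F_j$, so it lies in the core. Its ratio $w$ equals $p(B_j)/M_j$ on $B_j$ and is nonincreasing in $j$. This gives the formula for $\bar w$ and verifies the condition in (i).

Conversely, given $p$, let $\sigma$ list the level sets of $w$ in decreasing order. Write $q^*=\sum_Am(A)q_A$ with $q_A\in\Delta(A)$. By (i), $q_A$ is supported on the maximizers of $w$ in $A$ whenever $m(A)>0$. Thus $q^*\mathbf 1_{B_j}\in F_j$ and $M_j=q^*(B_j)>0$, so $p\in K_\sigma$. Each $K_\sigma$ that is not full lies in a hyperplane. The union of the full ones is therefore dense in the orthant. It is also relatively closed, so it is the whole orthant.

(iv) Along $m_t=m+t(m'-m)$, the core moves continuously in Hausdorff distance, by (2.1). Uniqueness and (ii) imply that $q^*(m_t,p)$ is continuous in $t$. By (iii), each coordinate agrees at every $t$ with one of finitely many affine functions of $t$. Their slopes are at most $\|m'-m\|_1$ in absolute value. A continuous function with this property is piecewise affine with those slopes. $\blacksquare$

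**Lemma B.2.** *Let $\mathcal Y$ be a compact metric space, and let $P$ be a law on it with $I(P\|\operatorname{core}(m))<\infty$. The infimum is attained at some $Q^*$. For any law $Q$, let $q$ be the density with respect to $P$ of its absolutely continuous part.*

*(i) $\int(q/q^*)\,dP\le1$ for every $Q\in\operatorname{core}(m)$.*

*(ii) $I(P_0\|Q^*)\le I(P_0\|\operatorname{core}(m))+I(P_0\|P)$ for every law $P_0$.*

*(iii) Suppose $m\le Cm'$ and $m'\le Cm$, and let $Q'$ be a minimizer for $m'$. Then $|\ln q^*-\ln q'|\le\ln C$, $P$-almost surely.*

*Proof.* The set of pairs $(A,y)$ with $A$ closed and $y\in A$ is compact in the Hausdorff and product topologies. The core is the set of second marginals of the laws on this set with first marginal $m$. It is thus convex and weakly compact. Attainment follows from lower semicontinuity of $I(P\|Q)=-\int\ln q\,dP$. Finiteness gives $q^*>0$ almost surely.

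(i) Optimality gives $\int t^{-1}\ln\{1+t(q/q^*-1)\}\,dP\le0$ for $t\in(0,1/2]$. The integrand is at least $-2\ln2$, and it increases to $q/q^*-1$ as $t\downarrow0$. Apply monotone convergence.

(ii) We may assume the right side is finite. Let $f=dP_0/dP$, and take $Q$ in the core with $I(P_0\|Q)<\infty$. Then
$$
I(P_0\|Q^*)=I(P_0\|Q)+I(P_0\|P)+\int\ln\frac{q}{q^*f}\,dP_0 .
$$
By Jensen's inequality and (i), the last term is at most $\ln\int(q/q^*)\,dP\le0$.

(iii) Applying the selection rule of $Q^*$ under $m'$ gives an element of $\operatorname{core}(m')$ that dominates $Q^*/C$. So $I(P\|Q')$ is finite. Choose a Borel set $\mathcal Y_0$ with $P(\mathcal Y_0)=1$ on which $Q^*$ and $Q'$ have no singular part and have finite positive densities. Put $w=1/q^*$ and $w'=1/q'$ on $\mathcal Y_0$, and set both to zero elsewhere.

Draw $A\sim m$. Given $A$, draw $\tilde Y$ and $\tilde Y'$ in $A$ independently, using the conditional selection rules of $Q^*$ and $Q'$. Then $\tilde Y\sim Q^*$, and the law of $\tilde Y'$ is at most $CQ'$.

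Choosing whichever draw has the larger $w$ is again a selection. Its law is at most $Q^*+CQ'$, so it has no singular part on $\mathcal Y_0$. By (i),
$$\mathbb E\max\{w(\tilde Y),w(\tilde Y')\}\le1=\mathbb E\,w(\tilde Y).$$
Hence $w(\tilde Y)\ge w(\tilde Y')$ almost surely. The same argument under $m'$, which has the same null sets, gives $w'(\tilde Y')\ge w'(\tilde Y)$ almost surely.

Let $S=\{w'>Cw\}\subseteq\mathcal Y_0$. If $\tilde Y\in S$, then
$$w'(\tilde Y')\ge w'(\tilde Y)>Cw(\tilde Y)\ge Cw(\tilde Y'),$$
so $\tilde Y'\in S$. Therefore $Q^*(S)\le CQ'(S)$. But $q^*>Cq'$ on $S$, which forces $P(S)=0$. Exchanging the roles of $m$ and $m'$ completes the proof. $\blacksquare$

**Lemma B.3.** *Let $\Theta$ lie in a ball of radius $R$. Let $f_{\theta\vartheta}(y,x)$ be measurable and $\lambda$-Lipschitz in each of $\theta$ and $\vartheta$, with $f_{\theta\theta}=0$. With probability at least $1-\alpha$,*
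$$|(\mathbb E_n-\mathbb E)f_{\theta\vartheta}|\le e_n(\theta,\vartheta)\quad\text{for all }\theta,\vartheta\in\Theta.$$

*Proof.* A volume argument gives a $1/n$-net in $\Theta$ with at most $(1+2Rn)^d$ points. Since $|f_{\theta\vartheta}|\le\lambda\|\theta-\vartheta\|$, Hoeffding's inequality gives
$$P\big(|(\mathbb E_n-\mathbb E)f_{\theta\vartheta}|>\lambda t_n\|\theta-\vartheta\|\big)\le2e^{-nt_n^2/2}.$$
The sum of these bounds over pairs of net points is at most $\alpha$. Moving an arbitrary pair to the net changes its distance by at most $2/n$. It changes $(\mathbb E_n-\mathbb E)f$ by at most $4\lambda/n$. $\blacksquare$
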